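# STATISTICIANS IN COMMITTEE: HOW MUCH AMBIGUITY CAN DIVERSITY REMOVE?

Claude

*Autonomous unpublished manuscript*

I ask how much data the frequentist decision makers of Al-Najjar (2009) can save by pooling their models. There are $m$ models, each of VC dimension at most $V$ and fixed before the data arrive. The true distribution is supported on $k$ unknown outcomes out of $n$, and the goal is to make every event nearly unambiguous. If $\log n\ge 24\,m2^V\log(km2^V)$, then for fixed $V$ the best society needs order $k^2\log k$ observations in the worst case, as does one person with one linear order. For fixed $V\ge3$, with $\ell=\log(en/k)\le k$ and $\ell\le m\le k\ell$, the requirement has exact order $k(k\ell/m)^{1/(V-1)}\log k$. When $k$, $m$, and $2^V$ are powers of $\log n$ and $V$ grows, the requirement falls from $k^{2+o(1)}$ to $k^{1+o(1)}$ as $m2^V$ crosses $\log n$. For a lone individual in this regime, the critical VC dimension is asymptotically $\log_2\log_2 n$.

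KEYWORDS: Learning, statistical ambiguity, diversity of models, VC dimension.

## 1. INTRODUCTION

TWO PEOPLE WHO READ THE SAME DATA through different models have an alternative to disagreeing: each can discard the distributions that the other has ruled out. This paper asks what they gain by doing so.

The setting is that of Al-Najjar (2009). A model is a family of events whose probabilities can be learned uniformly from a sample. Its holder entertains every distribution that approximately matches the observed frequencies of these events, and deduces what he can about other events. Al-Najjar's Theorem 3 shows that deduction is very powerful in the limit. On a complete separable metric space, one nested family of events identifies every countably additive distribution. In the countable case, he traces this to the concentration of such distributions on a few outcomes.

With finite data, deduction magnifies sampling error, and some models magnify it more than others. I study the favorable case in which the truth is concentrated on $k$ of the $n$ outcomes, although nobody knows which ones. A society has $m$ members, each with a model of Vapnik–Chervonenkis (VC) dimension at most $V$. How many common observations does it need before the beliefs acceptable to all its members nearly agree on every event?

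Section 2 reduces this question to a deterministic one. Section 3 answers it in three parts.

Theorem 1 shows that diversity can be worthless. If $\log n$ exceeds $m2^V$ by a logarithmic factor, then for fixed $V$ every society needs order $k^2\log k$ observations. A single linear order already achieves this. The conclusion applies to every finite society on an infinite outcome space.

Theorem 2 finds the return to diversity once $m$ reaches $\ell=\log(en/k)$. For fixed $V\ge 3$, $\ell\le k$, and $m\le k\ell$, the number of outcomes that $t$ observations can resolve is given by a Cobb–Douglas formula,

$$k\asymp (m/\ell)^{1/V}\,(t/\log t)^{1-1/V}.$$

The same holds for $V=2$ on a slightly smaller range.

Theorem 3 shows that, when $k$, $m$, and $2^V$ are powers of $\log n$ and $V$ grows, the boundary $m2^V\approx\log n$ is sharp. The data requirement is essentially quadratic in $k$ below it and essentially linear above it. For the purpose of crossing it, one more unit of VC dimension is worth a doubling of the society.

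The closest earlier results concern one family of events on a set of outcomes that suits it. The exponent in Theorem 2 for $m=1$ and $n=k$ comes from discrepancy theory (Alexander (1990), Matoušek (1995)). Alon, Gonen, Hazan, and Moran (2023) use that theory to bound the $\gamma$-VC dimension in boosting, a subject continued by da Cunha, Larsen, and Zou (2026). Gerber, Jiang, Polyanskiy, and Sun (2023) control total variation distance by agreement on half-spaces, and treat discrete distributions by embedding the outcomes in dimension logarithmic in their number. Here the families are arbitrary, there are many of them, and they must work on *every* set of $k$ outcomes in a much larger space. To my knowledge, the resulting threshold and the joint dependence on $m$, $n$, and $k$ are new.[1]

[1] For $V=2$ and $n=k$, the dependence on $m$ parallels the discrepancy of $m$ permutations (Spencer, Srinivasan, and Tetali (2001)). Kleinberg, Saberi, Tan, and Velegkas (2026) find sample sizes between linear and quadratic in a different problem, where the data themselves come from several providers. Hong and Page (2004) study the value of diverse perspectives in search problems. Borrowed proof techniques are credited where they are used.

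## 2. POOLED MODELS AND RESIDUAL AMBIGUITY

### 2.1. *The Setting*

The outcome space $X$ has $n$ elements. A sample $s$ is drawn i.i.d. from an unknown distribution $P$, and $\nu^t$ is the empirical distribution of its first $t$ terms. For a family of events $\mathcal C$, write

$$\|p-q\|_{\mathcal C}=\sup_{A\in\mathcal C}|p(A)-q(A)|.$$

Without a subscript, the supremum is over all events, giving total variation distance. Throughout, $2\le k\le n$, $m\ge1$, and $V\ge2$ are integers, logarithms are natural unless marked, and

$$\ell=\log(en/k).$$

Following Al-Najjar, $\mathcal C$ is *$\varepsilon$-uniformly learnable* from $t$ observations if

$$P^\infty\{s:\|\nu^t-P\|_{\mathcal C}<\varepsilon\}>1-\varepsilon\qquad\text{for every }P.$$

The beliefs consistent with the evidence are then $\mu^t_{\mathcal C,\varepsilon}(s)=\{p:\|p-\nu^t\|_{\mathcal C}\le\varepsilon\}$. The VC dimension of $\mathcal C$ is the largest size of a set all of whose subsets arise as intersections with members of $\mathcal C$. I keep his convention that families are closed under complements. The half-intervals of a linear order therefore have dimension 2.

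DEFINITION 1: An *$(m,V)$-society* consists of nonempty families $\mathcal C_1,\dots,\mathcal C_m$, each closed under complements and of VC dimension at most $V$. It is *feasible* at $(\varepsilon,t)$, where $0<\varepsilon<1$, if $\mathcal U=\bigcup_j\mathcal C_j$ is $\varepsilon$-uniformly learnable from $t$ observations. Its *pooled beliefs* and *residual ambiguity* are

$$\mu(s)=\bigcap_{j=1}^m\mu^t_{\mathcal C_j,\varepsilon}(s),\qquad a(s)=\sup_{p,p'\in\mu(s)}\|p-p'\|.$$

Feasibility is imposed on the union so that the pooled beliefs still contain the truth with probability above $1-\varepsilon$.

DEFINITION 2: Fix a tolerance $0<\eta\le1/16$. The *data requirement* $t^*=t^*(n,k,m,V,\eta)$ is the least $t$ for which some $(m,V)$-society is feasible at some $(\varepsilon,t)$ and has $a(s)\le\eta$ whenever the $t$ observations take at most $k$ distinct values.

The members do not assume that $P$ has small support. The set $\mu(s)$ includes diffuse distributions unless the evidence excludes them. Since members can be duplicated, $t^*$ is nonincreasing in $m$, as well as in $V$.

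### 2.2. *An Informal Example*

Consider one individual who orders the outcomes and learns the half-intervals. Take $x_1<x_1'<\dots<x_k<x_k'$. Let $q$ be uniform on the $x_i$ and $p$ uniform on the $x_i'$. These distributions have disjoint supports, yet they differ by at most $1/k$ on every half-interval. Sampling error is of order $t^{-1/2}$, so this individual needs about $k^2$ observations to exclude $p$ when $q$ is true.

A second individual, with another order, may separate $p$ from $q$ at once. But a large outcome space contains other pairs that are interlaced in both orders. The issue is how many models, and how rich, it takes to leave no such pair.

### 2.3. *Resolution and the Demand for Data*

DEFINITION 3: The *resolution* of a society is

$$\rho(\mathcal U)=\min\{\|p-q\|_{\mathcal U}: p,q\text{ have disjoint supports and }\#\operatorname{supp}q\le k\}.$$

Let $\rho^*=\rho^*(n,k,m,V)$ be its maximum over $(m,V)$-societies.

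LEMMA 1:

(i) *If the observations take at most $k$ distinct values, then $a(s)\le2\varepsilon/\rho(\mathcal U)$.*

(ii) *If $p$ and $q$ have disjoint supports and $q\in\mu(s)$, then $a(s)\ge\frac12\min\{1,\varepsilon/\|p-q\|_{\mathcal U}\}$.*

Division by zero is read as $+\infty$. When $q$ is the truth and the society is feasible, part (ii) applies with probability above $1-\varepsilon$. The negative results below thus describe typical samples from an unfavorable distribution.

LEMMA 2: *Let $x=1/(\eta\rho^*)$. There are absolute constants $c,C>0$ such that*

$$c\,x^2\log x\le t^*\le C\,x^2\big(V\log(Vx)+\log m\big).$$

*Moreover, $t^*\ge(1-\eta)k$.*

## 3. THE VALUE OF DIVERSITY

The symbol $\asymp$ denotes equality up to positive factors that depend only on $V$.

### 3.1. *When Diversity Is Worthless*

THEOREM 1: *Suppose that*

$$\log n\ge24\,m2^V\log(km2^V).\tag{1}$$

*Then*

$$\min\{1,V/(4k)\}\le\rho^*\le5V/k\qquad\text{and}\qquad t^*\asymp(k/\eta)^2\log(k/\eta).$$

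*One individual using the half-intervals of any linear order attains this order of $t^*$.*

The proof reproduces the example of Section 2.2 inside an arbitrary society. It finds $k$ disjoint pairs of outcomes such that no event in any member's model splits more than $4V+2$ of them.[2]

The same pairs exist in Al-Najjar's continuous model, where events are Borel sets and distributions are countably additive. They bound the speed of the simple learning strategies in his Theorem 3, which eventually hold the family of events fixed.

COROLLARY 1: *Fix an $(m,V)$-society on an infinite complete separable metric space, and let $k\ge40V$. There is a uniform distribution $P$ on $k$ outcomes with the following property. If the society is feasible at $(\varepsilon,t)$ and*

$$t\le\Big(\frac{k}{20V}\Big)^2\log\frac{k}{20V},$$

*then $a(s)\ge1/2$ with $P^\infty$-probability above $1-\varepsilon$.*

The size of the society does not enter this bound.

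[2] On an infinite set, such pairs can also be found from Ramsey's theorem, with $O(V)$ in place of $4V+2$. This is the bounded alternation argument of model theory (see Simon (2015)). The point of Theorem 1 is the size condition (1), which Section 3.3 shows to be nearly necessary. The requirement that every set of a given size be handled also appears in the $\gamma$-interpolation dimension discussed by Alon et al. (2023).

### 3.2. *Diversity and Data as Substitutes*

THEOREM 2: *Suppose that $\ell\le k$ and $\ell\le m\le k\ell$. If $V=2$, suppose also that $m\ge\ell(\log k)^2$. Then*

$$\rho^*\asymp\frac1{\sqrt k}\Big(\frac m{k\ell}\Big)^{\frac1{2(V-1)}}\qquad\text{and}\qquad t^*\asymp\frac k{\eta^2}\Big(\frac{k\ell}m\Big)^{\frac1{V-1}}\log\frac k\eta .$$

Writing $\tau=\eta^2t^*/\log t^*$ for the effective amount of data, the conclusion becomes

$$k\asymp(m/\ell)^{1/V}\,\tau^{1-1/V}.$$

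Holding $\ell$ fixed, returns to scale are constant and the share of diversity is $1/V$. Simple models gain the most from pooling. With linear orders, diversity and data have equal shares. At $m\asymp k\ell$ and fixed $\eta$, the requirement is of order $k\log k$. By Lemma 2, no further increase in $m$ or $V$ can save more than the logarithm.

The society that attains the bound is easy to describe. Each member represents an outcome by $V$ numerical features and learns the events defined by linear inequalities in them. Members differ only in how they assign features to outcomes.

No society does better, for the following reason. There are about $e^{k\ell}$ candidate supports. For a typical candidate, one member's view of it can be recorded to accuracy $\sqrt{\delta/k}$ with about $\delta^{-(V-1)}$ bits. If $m\delta^{-(V-1)}$ is well below $k\ell$, two very different candidates look alike to everyone.

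### 3.3. *The Critical Size of a Society*

Think of an outcome as a list of $z=\log_2n$ binary attributes. The next result lets the other parameters grow with $z$.

THEOREM 3: *Fix $\eta$, $\kappa>0$, $\alpha>0$, and $\beta\ge0$. Let $n\to\infty$ with*

$$k=\lceil z^\kappa\rceil,\qquad V=\lfloor\alpha\log_2z\rfloor,\qquad m=\lceil z^\beta\rceil .$$

*Then*

$$\frac{\log t^*}{\log k}\longrightarrow\begin{cases}2&\text{if }\alpha+\beta<1,\\1&\text{if }\alpha+\beta>1.\end{cases}$$

The location of the jump does not depend on $\kappa$. Taking $\beta=0$ gives the critical dimension $\log_2\log_2n$ for one individual.

Condition (1) is also of the right order when $V$ stays fixed.

COROLLARY 2: *Fix $V\ge3$ and $\eta$, and suppose that $m\le k$. There are $c,C>0$, depending only on $V$ and $\eta$, such that*

$$t^*\ge ck^2\log k\ \text{ if } m\le c\,\frac{\log n}{\log k},\qquad t^*\le Ck^{13/8}\log k\ \text{ if } m\ge64\,\frac{\log(en)}{\log k}.$$

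## 4. POOLING, AMBIGUITY, AND CHOICE

For an act with utility payoffs in $[0,1]$, expected utility varies by at most $a(s)$ over the pooled beliefs. On a finite outcome space, some bet attains this bound. Residual ambiguity is therefore the widest gap between the buying and selling prices of a bet under the maximin criterion. It is also the largest disagreement possible between two Bayesians who select their beliefs from $\mu(s)$.

Corollary 1 thus describes a disagreement that survives full communication. Individuals may share their data, adopt all of each other's restrictions, and still differ by $1/2$ on some event after order $k^2$ draws from only $k$ outcomes. Theorems 2 and 3 say how much diversity or complexity removes such disagreement sooner in a finite space.

Exactly finite support is not essential to the positive results. The societies constructed below lose at most a constant multiple of the empirical mass outside the $k$ most frequent outcomes; see (A.6). It is essential to the negative results that models are fixed in advance, as they are in Al-Najjar's learning strategies.

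I have not determined the best dependence on $V$ of the constants in Theorem 2, the exact order of $t^*$ between the ranges of Theorems 1 and 2, or the behavior at $\alpha+\beta=1$.

## APPENDIX: PROOFS

### A.1. *Results Used Without Proof*

A *trace* of a family on a set $S$ is an intersection $A\cap S$ with $A$ in the family.

**(F1)** A family of VC dimension at most $D$ has at most $(u+1)^D$ traces on $u$ points (Sauer (1972)).

**(F2)** Let $D\ge1$ and $0<\delta\le1$. Suppose a family has VC dimension at most $D$, and its pairwise symmetric differences have measure at least $\delta$ under some probability measure. Then it has at most $e(D+1)(2e/\delta)^D\le(30/\delta)^D$ members (Haussler (1995)).

**(F3)** If $\mathcal C$ has VC dimension at most $V$, the dual family of sets $\{A\in\mathcal C:x\in A\}$, $x\in X$, has VC dimension less than $2^{V+1}$ (Assouad (1983)).

**(F4)** If $\mathcal U$ has at most $K$ traces on any $t$ points, then $P^\infty\{\|\nu^t-P\|_{\mathcal U}>\varepsilon\}\le8Ke^{-t\varepsilon^2/32}$ (Devroye, Györfi, and Lugosi (1996, Theorem 12.5)).

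**(F5)** For probability measures $Q_0,Q_1$ and any event $E$, we have $Q_0(E)+Q_1(E^c)\ge\frac12e^{-\mathrm{KL}(Q_1\|Q_0)}$ (Bretagnolle and Huber (1979)).

**(F6)** Let $Y$ be a sum of independent centered variables bounded in absolute value by 2, with $\operatorname{Var}Y\le\sigma^2$. For $r\ge2$, $\mathbb E|Y|^r\le C_r(\sigma^r+\sigma^2)$ (Rosenthal (1970)).

From now on, $d=V-1$. The constants $c_V,C_V$ depend only on $V$ and may change between lines.

### A.2. *Proofs of Lemmas 1 and 2*

Normalizing the positive and negative parts of the difference of two distinct distributions gives

$$\nu-p=\theta(q'-p'),\qquad\theta=\|\nu-p\|,\qquad\theta q'\le\nu,\tag{A.1}$$

where $p'$ and $q'$ are distributions with disjoint supports.

PROOF OF LEMMA 1: For (i), apply (A.1) to $\nu^t$ and any other $p\in\mu(s)$. The support of $q'$ has at most $k$ points, so $\theta\rho(\mathcal U)\le\varepsilon$. The triangle inequality gives the claim.

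For (ii), put $\theta=\min\{1,\varepsilon/\|p-q\|_{\mathcal U}\}$. The distributions $\frac12(\nu^t+q)$ and $\frac12(\nu^t+q+\theta(p-q))$ both belong to $\mu(s)$, and their distance is $\theta/2$. *Q.E.D.*

PROOF OF LEMMA 2: Half-intervals have positive resolution (see Appendix A.3), so $16\le x<\infty$. For the upper bound, take an optimal society and $\varepsilon=1/(2x)$. Lemma 1(i) gives $a(s)\le\eta$. By (F1) and (F4), the society is feasible once

$$8m(t+1)^Ve^{-t\varepsilon^2/128}<\varepsilon .$$

This holds for some $t\le Cx^2(V\log(Vx)+\log m)$.

For the lower bound, I first show the following. If $\mathcal U$ contains an event $A\ne\emptyset,X$ and is feasible at $(\varepsilon,t)$ with $\varepsilon\le1/8$, then

$$t>\frac{\log(1/(4\varepsilon))}{16\varepsilon^2}.\tag{A.2}$$

Take $P_0,P_1$ on the same two outcomes, with $P_0(A)=\frac12$ and $P_1(A)=\frac12+2\varepsilon$. Then $\mathrm{KL}(P_1\|P_0)\le\chi^2(P_1\|P_0)=16\varepsilon^2$. Apply (F5) to the $t$-fold products and $E=\{\nu^t(A)\ge\frac12+\varepsilon\}$. Feasibility gives $2\varepsilon>\frac12e^{-16t\varepsilon^2}$, which is (A.2). Its right side decreases in $\varepsilon$.

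Now let a society satisfy Definition 2 at $(\varepsilon,t)$, and let $p,q$ attain its resolution. When $P=q$, we have $q\in\mu(s)$ with positive probability. Lemma 1(ii) then forces

$$\varepsilon\le2\eta\rho(\mathcal U)\le2/x\le1/8.$$

In particular $\rho(\mathcal U)>0$, so (A.2) applies and gives $t>x^2\log(x/8)/64\ge x^2(\log x)/256$.

Finally, let $P$ be uniform on $k$ outcomes. With positive probability, both $P$ and $\nu^t$ lie in $\mu(s)$. Hence $\eta\ge\|P-\nu^t\|\ge1-t/k$. *Q.E.D.*

### A.3. *Proofs of Theorem 1 and Corollary 1*

An event *splits* a pair of outcomes if it contains exactly one of them.

PROPOSITION A.1: *Suppose (1) holds or $X$ is infinite. For every $(m,V)$-society there are $k$ disjoint pairs of outcomes such that each event in $\mathcal U$ splits at most $4V+2$ of them.*

The first step applies the reweighting method of Chazelle and Welzl (1989) to all members at once. The second removes the dependence of the resulting bound on $m$ and $k$.

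PROOF: Put

$$G=km2^V\ge8,\qquad N=G^{10},\qquad D=2^{V+1},\qquad n_0=(30N)^{mD}+2N.$$

Then $n_0+1\le(32N)^{mD}\le G^{24m2^V}$. We may therefore replace $X$ by a subset of size $n_0$, and each family by its traces on that subset.

*Step 1.* We select $N$ disjoint pairs in succession. At each stage, give $A\in\mathcal C_j$ weight $2^u$, where $u$ is the number of selected pairs it splits. Let $\Delta_j(x,y)$ be the fraction of the total weight of $\mathcal C_j$ carried by events that split $\{x,y\}$. This is a pseudometric.

By (F2) and (F3), a maximal set of outcomes at mutual $\Delta_j$-distance at least $1/N$ has at most $(30N)^D$ elements. Assign every outcome to one of these elements at distance less than $1/N$. More than $(30N)^{mD}$ outcomes are still unused, so two of them receive the same assignment for every $j$. Select this pair. The total weight of each $\mathcal C_j$ grows by a factor of at most $1+2/N$.

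After $N$ stages, (F1) shows that each total weight is at most $e^2(n_0+1)^V$. Every event therefore splits at most

$$r_1=3+24\,Vm2^V\log_2G$$

pairs. Since $V\le\log_2G\le G$, we have $kr_1\le25G^3\le\sqrt N$.

*Step 2.* Choose $k$ of the $N$ pairs uniformly at random, and put $r=4V+3$. A given event splits at least $r$ chosen pairs with probability at most $(r_1k/N)^r\le N^{-r/2}$. The family $\mathcal U$ has at most $m(2N+1)^V\le N^{2V+1}$ traces on the $2N$ selected outcomes. Since $r/2>2V+1$, some choice works for all events. *Q.E.D.*

Let $q$ be uniform on the first elements of these pairs and $p$ uniform on the second elements. Then

$$\|p-q\|_{\mathcal U}\le(4V+2)/k\le5V/k.\tag{A.3}$$

PROOF OF THEOREM 1: The upper bound on $\rho^*$ is (A.3).

For the lower bound, which does not use (1), order $X$ and take all events whose indicators change value at most $V-1$ times. This family is closed under complements and has VC dimension at most $V$. Let $p,q$ be as in Definition 3.

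If $V=2$, the cumulative sums of $q-p$ jump by at least $1/k$ at the heaviest outcome of $q$. The resolution is thus at least $1/(2k)$. If $V\ge3$, the family contains every set of at most $\lfloor(V-1)/2\rfloor$ outcomes, and $\lfloor(V-1)/2\rfloor\ge V/4$. Taking the heaviest outcomes in the support of $q$ gives resolution at least $\min\{1,V/(4k)\}$.

The lower bound on $t^*$ follows from Lemma 2. The upper bound follows from the same lemma applied with $m=1$ and $V=2$, whose proof works for the half-intervals. *Q.E.D.*

PROOF OF COROLLARY 1: Take $p,q$ as in (A.3), and let $P=q$. The proofs of Lemma 1(ii) and (A.2) use only finitely supported distributions, so they apply here. If $\mathcal U\subseteq\{\emptyset,X\}$, then $\|p-q\|_{\mathcal U}=0$. Otherwise, (A.2) and the bound on $t$ force $\varepsilon\ge5V/k$. In both cases $\varepsilon\ge\|p-q\|_{\mathcal U}$, so $a(s)\ge1/2$ whenever $P\in\mu(s)$. *Q.E.D.*

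### A.4. *Constructing a Society*

PROPOSITION A.2: *Let $R=\min\{m,\lceil\ell\rceil\}$. There is an $(m,V)$-society such that*

$$\|p-q\|_{\mathcal U}\ge\rho_0:=\frac{c_V}{\sqrt k}\Big(1+\frac{kRe^{16\ell/R}}m\Big)^{-1/(2d)}$$

*whenever $p,q$ have disjoint supports and $q$ gives mass at least $3/4$ to some set of at most $k$ outcomes. In particular, $\rho^*\ge\rho_0$.*

The construction sorts outcomes into cells in $R$ different ways. Each sorting is then examined by a group of members using linear thresholds.

#### A.4.1. *Sorting Outcomes Into Cells*

The next lemma adapts the expander argument of Berinde, Gilbert, Indyk, Karloff, and Strauss (2008).

LEMMA A.1: *Let $Z$ be a set of size $L\ge44ke^{16\ell/R}$. There are maps $h_1,\dots,h_R:X\to Z$ such that, for all $p,q$ as in Proposition A.2, some $r$ satisfies*

$$\sum_{\zeta\in Z}\big[(q-p)(h_r^{-1}(\zeta))\big]^2\ge\frac1{16k}.$$

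PROOF: We first find maps with

$$\sum_r\big(\#W-\#h_r(W)\big)\le\frac R8\,\#W\qquad\text{whenever }\#W\le2k.\tag{A.4}$$

If $R<8$, then $L\ge n$ and injections suffice. Otherwise, choose all values independently and uniformly. Fix $W$ of size $u\le2k$ and reveal its $Ru$ values in turn. Each repeats an earlier value of the same map with conditional probability at most $u/L$. By the Chernoff bound, (A.4) fails for $W$ with probability at most $(8eu/L)^{Ru/8}$. The total failure probability is at most

$$\sum_{u=1}^{2k}\Big[\frac{en}u\Big(\frac{8eu}L\Big)^{R/8}\Big]^u.$$

The bracket is nondecreasing in $u$. At $u=2k$ it is at most $\frac12e^{\ell}e^{-2\ell}\le1/(2e)$. The sum is less than 1, so the maps exist.

Now choose $S\subseteq\operatorname{supp}q$ with $\#S\le k$ and $q(S)\ge3/4$. List $\operatorname{supp}p$ by decreasing mass, and cut the list into blocks $S_1,S_2,\dots$ of size $k$, the last possibly shorter. Give outcome $x$ weight $p(x)+q(x)$. We bound the weight of two kinds of pairs $(x,r)$.

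List $S\cup S_1$ by decreasing weight. Call $(x,r)$ *late* if $x$ is in this list and an earlier element has the same $h_r$-value. By (A.4), the first $u$ elements account for at most $Ru/8$ late pairs. Summation by parts bounds the total weight of late pairs by $R/8$ times the weight of the list, hence by $R/4$.

Call $(x,r)$ *stray* if $x\in S_i$ for some $i\ge2$ and $h_r(x)\in h_r(S)$. By (A.4) applied to $S\cup S_i$, block $i$ accounts for at most $Rk/4$ stray pairs. Each weighs at most $p(S_{i-1})/k$. Their total weight over all blocks is at most $R/4$.

For some $r$, late and stray pairs together weigh at most $1/2$. Let $Z_0$ consist of the cells $h_r(x)$ with $x\in S$ and $(x,r)$ not late. Every outcome of $\operatorname{supp}p$ sent into $Z_0$ is late or stray for $r$. Hence

$$(q-p)(h_r^{-1}(Z_0))\ge q(S)-\tfrac12\ge\tfrac14.$$

Since $\#Z_0\le k$, the Cauchy–Schwarz inequality finishes the proof. *Q.E.D.*

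#### A.4.2. *Linear Thresholds*

Let $b\ge1$ be an integer and $\Gamma=\{0,\dots,b-1\}^d$. For $y\in\Gamma$, let $e_y\in\mathbb R^V$ be the unit vector in the direction of $(y/b,1)$. The following is a form of Alexander's (1990) lower bound for half-spaces. The proof uses the power series method of Schoenberg (1942).

LEMMA A.2: *If $w$ is standard Gaussian in $\mathbb R^V$, then every $g:\Gamma\to\mathbb R$ satisfies*

$$\mathbb E\Big(\sum_yg(y)\operatorname{sgn}\langle w,e_y\rangle\Big)^2\ge\frac{c_V}b\sum_yg(y)^2.$$

PROOF: A random hyperplane through the origin separates two unit vectors with probability equal to their angle divided by $\pi$. The quadratic form on the left therefore has matrix

$$\frac2\pi\arcsin\langle e_y,e_{y'}\rangle=\frac2\pi\sum_{j\ge0}a_j\langle e_y,e_{y'}\rangle^{2j+1},\qquad a_j=\frac{\binom{2j}j}{4^j(2j+1)}.$$

Each matrix $K_j=(\langle e_y,e_{y'}\rangle^{2j+1})$ is a Gram matrix of tensor powers, so it is positive semidefinite.

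The vectors $(y/b,1)$ have squared length at most $V$. In Lagrange's identity, keep only the terms that involve their last coordinate. This gives

$$1-\langle e_y,e_{y'}\rangle^2\ge|y-y'|^2/(bV)^2.$$

For $j\ge J=\lceil(bV)^2\log(8V)\rceil$, it follows that $|K_j(y,y')|\le(8V)^{-|y-y'|^2}$. The absolute off-diagonal entries in a row then sum to at most

$$\Big(1+\frac2{8V-1}\Big)^d-1\le e^{1/4}-1<\frac12.$$

The diagonal entries equal 1, so all eigenvalues of $K_j$ are at least $1/2$. Finally, $a_j\ge j^{-3/2}/6$ for $j\ge1$, so $\sum_{j\ge J}a_j\ge1/(3\sqrt J)\ge c_V/b$. *Q.E.D.*

#### A.4.3. *Assembling the Members*

The members of a group use different signs for the same cells. This is a deterministic version of the sign device of Charikar, Chen, and Farach-Colton (2004).

PROOF OF PROPOSITION A.2: Let $M$ be the largest power of 2 not exceeding $m/R$. Let $H$ be an $M\times M$ Hadamard matrix, so its entries are $\pm1$ and its columns are orthogonal. Let $b$ be the least positive integer with $Mb^d\ge44ke^{16\ell/R}$. Then

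$$b\le1+\big(88kRe^{16\ell/R}/m\big)^{1/d}.\tag{A.5}$$

Apply Lemma A.1 with $Z=\{1,\dots,M\}\times\Gamma$.

Members are indexed by the $RM\le m$ pairs $(r,i)$; duplicates fill any remaining places. If $h_r(x)=(j,y)$, member $(r,i)$ gives outcome $x$ the feature vector $\phi_{r,i}(x)=H_{ij}e_y$. His events are

$$A_{r,i,w}=\{x:\langle w,\phi_{r,i}(x)\rangle>0\},$$

where $w$ ranges over vectors orthogonal to no $e_y$. Replacing $w$ by $-w$ gives the complement. Any $V+1$ feature vectors satisfy a nontrivial linear relation, and no such $w$ realizes the signs of its coefficients. The VC dimension is therefore at most $V$.

Given $p,q$, take $r$ from Lemma A.1 and put $g(j,y)=(q-p)(h_r^{-1}(j,y))$. Since $g$ sums to zero,

$$2(q-p)(A_{r,i,w})=\sum_jH_{ij}\sum_yg(j,y)\operatorname{sgn}\langle w,e_y\rangle .$$

Square this identity and average over $i$ and Gaussian $w$. Orthogonality removes the cross terms in $j$. Lemmas A.2 and A.1 then give

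$$4\|p-q\|_{\mathcal U}^2\ge\frac{c_V}b\sum_{j,y}g(j,y)^2\ge\frac{c_V}{16bk}.$$

Now use (A.5). *Q.E.D.*

For an arbitrary sample, let $\omega(s)$ be the empirical mass outside the $k$ most frequent outcomes. Apply (A.1) to $\nu^t$ and any other $p\in\mu(s)$. If $\theta\ge4\omega(s)$, then $q'$ gives those outcomes mass at least $3/4$, so $\theta\rho_0\le\varepsilon$. This society therefore satisfies

$$a(s)\le\max\{2\varepsilon/\rho_0,\ 8\omega(s)\}\qquad\text{for every }s.\tag{A.6}$$

### A.5. *A Bound for All Societies*

PROPOSITION A.3: *For all $n,k,m,V$,*

$$\rho^*\le C_V\Big[\frac1{\sqrt k}\Big(\frac m{k\ell}\Big)^{1/(2d)}+\frac{\log(km)}k\Big].$$

The proof follows the pigeonhole method of Beck (1981), in the entropy and chaining form of Matoušek (1995). I apply it to random supports in place of random colorings. The factor $\ell$ then enters by counting supports, as it does in lower bounds for sparse recovery (Do Ba, Indyk, Price, and Woodruff (2010)).

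PROOF: The claim is trivial for bounded $k$. Replacing $k$ by $\lfloor k/16\rfloor$ cannot decrease $\rho^*$, and for large $k$ it increases the right side by at most a constant factor. We may thus assume $k\ge36$ and $n\ge16k$.

Fix a society and an outcome $x_0$. Delete from each $\mathcal C_j$ the events containing $x_0$. By closure under complements, distances between distributions are unchanged. The remaining family has VC dimension at most $d$: if it shatters $S$, the original family shatters $S\cup\{x_0\}$. I continue to call it $\mathcal C_j$.

*Step 1: Chains.* Let $\lambda$ be uniform on $X$, and put $I=\lceil\log_2k\rceil$. For $0\le i\le I$, choose a maximal subfamily $\mathcal N_{j,i}\subseteq\mathcal C_j$ whose pairwise symmetric differences have $\lambda$-measure at least $2^{-i}$. By (F2), it has at most $(30\cdot2^i)^d$ members.

Assign to each $A\in\mathcal C_j$ an event $A_I\in\mathcal N_{j,I}$ with $\lambda(A\triangle A_I)<2^{-I}\le1/k$. Assign to each member of $\mathcal N_{j,i}$, $i\ge1$, a parent in $\mathcal N_{j,i-1}$ at distance less than $2^{1-i}$. At level 0 the parent is $\emptyset$.

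A *link* of level $i$ is the indicator of a member of $\mathcal N_{j,i}$ minus the indicator of its parent. Thus $1_{A_I}$ is a sum of one link from each level.

Draw $\mathbf x=(x_1,\dots,x_k)$ i.i.d. from $\lambda$. For a link $f$ of level $i$, let

$$Y_f=\sum_{u=1}^k\Big(f(x_u)-\int f\,d\lambda\Big).$$

Since $k2^{-i}\ge1/2$, (F6) gives

$$\mathbb EY_f^2\le2k2^{-i},\qquad\mathbb E|Y_f|^{2d+4}\le C_V(k2^{-i})^{d+2}.\tag{A.7}$$

*Step 2: A short record.* Let $i_0$ be an integer, possibly negative, to be chosen below. Put

$$\Delta_i=\frac{\sqrt{k2^{-i_0}}}{(1+|i-i_0|)^2}.$$

For a link $f$ of level $i$, let $Q_f$ be $Y_f/\Delta_i$ rounded toward zero. Let $\mathbf Q$ be the list of all the $Q_f$, for all members.

Comparison with the distribution on the integers proportional to $\theta^{|\cdot|}$ gives the entropy bound

$$\operatorname{Ent}(Q_f)\le\log\frac{1+\theta}{1-\theta}+\mathbb E|Q_f|\log\frac1\theta,\qquad0<\theta<1.$$

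If $i=i_0-u$ with $u\ge0$, then (A.7) gives $\mathbb E|Q_f|\le B:=2^{(u+1)/2}(1+u)^2$. Taking $\theta=B/(1+B)$ yields

$$\operatorname{Ent}(Q_f)\le1+\log(1+2B)\le C(1+u).$$

If $i=i_0+u$ with $u\ge1$, use $|Q_f|\le|Y_f/\Delta_i|^{2d+4}$. Then (A.7) gives $\mathbb E|Q_f|\le C_V2^{-u(d+2)}(1+u)^{4d+8}$. Taking $\theta=2^{-u(d+1)}$ yields

$$\operatorname{Ent}(Q_f)\le C_V2^{-u(d+1)}.$$

Summing over links, and using subadditivity of entropy, we obtain

$$\operatorname{Ent}(\mathbf Q)\le C_Vm2^{i_0d}\Big[\sum_{u\ge0}(1+u)2^{-ud}+\sum_{u\ge1}2^{-u}\Big]\le K_Vm2^{i_0d},$$

where $K_V$ depends only on $V$. Put $h=k\ell/36\ge1$, and let $i_0$ be the largest integer with $K_Vm2^{i_0d}\le h$. Then

$$\operatorname{Ent}(\mathbf Q)\le h,\qquad2^{-i_0}\le C_V\big(m/(k\ell)\big)^{1/d}.\tag{A.8}$$

*Step 3: Remainders.* Let $\mathcal D$ consist of all the sets $A\triangle A_I$, for all members. Each has $\lambda$-measure at most $1/k$. By (F1), $\mathcal D$ has at most $m(2k+1)^{2d}$ traces on $2k$ points. Call $\mathbf x$ *good* if each set in $\mathcal D$ contains fewer than $r$ of its entries.

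If $\mathbf x$ is not good, fix a set that shows this. By Markov's inequality, an independent copy of $\mathbf x$ has at most one entry in that set with probability at least $1/2$.

Now exchange corresponding entries of the two samples by independent fair coins, which preserves their joint law. Fix a trace, and let $v$ be the number of positions at which exactly one of the two entries lies in it. The counts can be at least $r$ and at most 1 only if $v\ge r-1$. This then has probability at most $(v+1)2^{-v}\le r2^{1-r}$. Hence

$$\Pr(\mathbf x\text{ is not good})\le4m(2k+1)^{2d}\,r2^{-r}\le\tfrac12$$

for $r=\lceil C_V\log(km)\rceil$ with $C_V$ large enough.

*Step 4: Two samples with the same record.* By (A.8) and Markov's inequality, the values of $\mathbf Q$ of probability at least $e^{-4h}$ carry total probability at least $3/4$. There are at most $e^{4h}$ such values. For one of them, the set $E$ of good samples with that record has probability at least $e^{-4h}/4$.

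Fix $\mathbf x\in E$. A new random sample has at least $k/2$ entries in $\{x_1,\dots,x_k\}$ with probability at most

$$2^k(k/n)^{k/2}\le e^{-k\ell/6}=e^{-6h}<e^{-4h}/4.$$

Here I used $\log(n/(4k))\ge\ell/3$, which holds because $n\ge16k$. Some $\mathbf x'\in E$ therefore has fewer than $k/2$ such entries. The empirical distributions $\nu,\nu'$ of $\mathbf x,\mathbf x'$ satisfy $\|\nu-\nu'\|\ge1/2$.

The two samples have the same record, so their values of $Y_f$ differ by at most $2\Delta_i$ on each link of level $i$. Both are good. For every $j$ and $A\in\mathcal C_j$, it follows that

$$k|\nu(A)-\nu'(A)|\le2r+2\sum_i\Delta_i\le2r+5\sqrt{k2^{-i_0}}.$$

By (A.1), $\rho(\mathcal U)\le2\|\nu-\nu'\|_{\mathcal U}$. Substituting (A.8) proves the proposition. *Q.E.D.*

### A.6. *Proofs of Theorems 2 and 3 and Corollary 2*

PROOF OF THEOREM 2: Here $R=\lceil\ell\rceil\le2\ell$ and $k\ell/m\ge1$. Proposition A.2 gives the lower bound on $\rho^*$.

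Since $m\le k^2$, the second term in Proposition A.3 is at most $3(\log k)/k$. If $V\ge3$, the first term is at least $k^{-3/4}$. If $V=2$, it equals $\sqrt{m/\ell}/k\ge(\log k)/k$. In both cases the second term is bounded by a constant multiple of the first, which gives the upper bound on $\rho^*$.

In Lemma 2 we now have $\log x\asymp\log(k/\eta)$ and $\log m\le2\log k$. The formula for $t^*$ follows. *Q.E.D.*

PROOF OF THEOREM 3: Both $V$ and $\log m$ are $O(\log k)$.

If $\alpha+\beta<1$, the right side of (1) is $O(z^{\alpha+\beta}\log z)=o(z)$. Theorem 1 gives $\rho^*=k^{-1+o(1)}$, and Lemma 2 gives $t^*=k^{2+o(1)}$.

Suppose $\alpha+\beta>1$. Fix an integer $v\ge2$ and $\alpha'\in(0,\alpha)$ with $\alpha'+\beta>1$. Proposition A.2 provides $\lceil\ell\rceil$ families of dimension at most $v$ whose union has resolution at least

$$c_v\,k^{-1/2-1/(2(v-1))}.$$

Put $B=\lceil z^{\alpha'}\rceil$. For large $n$ we have $mB\ge\lceil\ell\rceil$, so these families can be shared among $m$ members with at most $B$ each. Each member takes the union of his share; any member left without one duplicates another member.

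By (F1), such a union has at most $B(V+2)^v$ traces on $V+1$ points. For large $n$ this is less than $z^\alpha<2^{V+1}$, so the union has VC dimension at most $V$. Lemma 2 now gives

$$\limsup\frac{\log t^*}{\log k}\le1+\frac1{v-1}.$$

Since $v$ is arbitrary and $t^*\ge(1-\eta)k$, the limit is 1. *Q.E.D.*

PROOF OF COROLLARY 2: Since $m\le k$ and $k\ge2$, we have $\log(km2^V)\le(V+2)\log k$. The first claim follows from Theorem 1.

Under the second hypothesis, $e^{16\ell/R}\le\max\{e^{16},k^{1/4}\}$. As $R\le m$ and $d\ge2$, Proposition A.2 gives $\rho^*\ge c_Vk^{-1/2-5/(8d)}\ge c_Vk^{-13/16}$. Apply Lemma 2. *Q.E.D.*
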